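# Markovian queues with Poisson control: fluid limits and a critical control rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Markovian queue, with arrival rate $\lambda$ and mean service requirement $1/\mu$, whose speed is reset to the current queue length at the epochs of a Poisson process of rate $\nu$. There is no maximum speed. Núñez-Queija, Prabhu and Resing conjectured the steady state on the fluid scale as $\nu\to0$. We prove their conjecture and find its first correction, which has order $\nu\log(1/\nu)$. More generally, we determine the fluid limit whenever $\nu/\lambda\to0$ and $\nu/\mu$ has a finite limit. This reveals a phase transition at $\nu/\mu=a_*=0.3725\ldots$, the zero of the exponential integral. For fixed $\nu/\mu$ and $\rho=\lambda/\mu\to\infty$, the mean queue length exceeds $\rho$ by an amount of order $\rho$ below $a_*$, $\rho/\log\rho$ at $a_*$, and $\rho^{1-\kappa/2}$ above $a_*$, where $\kappa$ is the tail index of the limiting fluctuations. For $\nu>\mu$ and every load, the queue length is within $\mu/(\nu-\mu)$ of a Poisson law in total variation.

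## 1. Introduction

Suppose that a server matches its speed to its backlog but learns the backlog only occasionally. If the readings are frequent, deviations from equilibrium are damped. If they are rare, each correction stays in force too long, and the queue swings between empty and heavily congested. We ask how often the backlog must be read to prevent these swings, and what they cost when they occur.

We answer these questions for the Poisson controller model of Núñez-Queija, Prabhu and Resing (2023), cited below as NPR, with infinite maximum speed. Let $Q$ and $S$ be the stationary queue length and speed. NPR derive a Poisson limit for $\nu\to\infty$, assuming an expansion in powers of $1/\nu$. For $\nu\to0$, their Conjecture 1 states that $(\nu Q,\nu S)$ converges to an equal mixture of two exponential laws of mean $\lambda$, one on each axis. They leave the explicit behaviour at intermediate $\nu$ open.

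### 1.1. Contributions

Our main result, Propositions 2–4, gives the limit law of $(\nu Q/\lambda,\nu S/\lambda)$ whenever $\nu/\lambda\to0$ and $\nu/\mu\to a_0\in[0,\infty)$. The conjectured law is the case $a_0=0$. For $0<a_0<a_*$ the limit is non-degenerate, and we give its Mellin transforms through an explicit series. For $a_0\ge a_*$ it is a point mass.

Section 2 treats the two extremes. For $\nu>\mu$ we prove a Poisson approximation that is uniform in the load (Proposition 1). For $\nu\to0$ we prove the conjecture together with its leading correction (Proposition 2).

Section 3 treats intermediate control rates under heavy load. For fixed $a=\nu/\mu$ and $\rho\to\infty$, Propositions 4–6 give the following picture. Here $\kappa>0$ solves $\mathbb E|1-T|^\kappa=1$, with $T$ exponential of rate $a$, and the constants $C_a>0$ are identified in Proposition 6.

| Control rate | Limit law | $\mathbb EQ-\rho$ |
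|---|---|---|
| $a<a_*$ | $Q/\rho$ has a non-degenerate limit | $\sim C_a\,\rho$ |
| $a=a_*$ | $\log(1+\lvert Q-\rho\rvert)/\log\rho$ becomes uniform on $[\frac12,1]$ | $\sim C_a\,\rho/\log\rho$ |
| $a>a_*$ | $(Q-\rho)/\sqrt\rho$ has a limit with tail index $\kappa$ | $\sim C_a\,\rho^{1-\kappa/2}$ |

### 1.2. Related work

The conjecture also appears in Núñez-Queija et al. (2022), and we know of no earlier proof. From NPR we use ergodicity and Lemma 1 below. Queues with two speeds and Poisson inspections are analysed by Bekker et al. (2008) and Adan and D'Auria (2016).

Our fluid limit obeys a reflected autoregression $W'=(MW+1-M)^+$. Whitt (1990) and Boxma et al. (2021) study recursions of this kind. The solutions in the latter paper require the additive term to be independent of the multiplier, which fails here. We use the identity of Spitzer (1956) instead, with a variant of his cyclic-shift argument.

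Several other ideas are borrowed. That random sampling can destabilise linear feedback is classical (Kushner and Tobias, 1969). The power tail comes from Kesten (1973) and Goldie (1991), and the last constant in Proposition 6 contains a factor of Goldie's type. The proof of Proposition 1 uses the observation of Röllin (2008) that equal marginals can replace exchangeability in Stein's method. Finally, a similar passage from a power law to an inverse logarithm is known for Lyapunov exponents of random Ising transfer matrices (Derrida and Hilhorst, 1983; Genovese et al., 2017; Giacomin and Greenblatt, 2022). It too comes from a random walk between distant barriers. We use no results from those three papers.

## 2. Poisson controller with infinite maximum speed

The process of queue length and speed has transitions
$$
(q,s)\to\begin{cases}(q+1,s)&\text{at rate }\lambda,\\ (q-1,s)&\text{at rate }\mu s\,\mathbf 1\{q>0\},\\ (q,q)&\text{at rate }\nu.\end{cases}
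$$
It is ergodic for all positive parameters (NPR, Remark 4). Write $P(x,y)=\mathbb E[x^Qy^S]$ and
$$
\rho=\lambda/\mu,\qquad a=\nu/\mu,\qquad b=\nu/\lambda .
$$
The symbol $\Rightarrow$ denotes convergence in law, and $C$ denotes a constant that may change from line to line.

### 2.1. The conditional distribution

Let $\beta_j<1<1/\tilde\beta_j$ be the roots of $\rho z^2-(\rho+j+a)z+j$. Let $A_j$ and $B_j$ be independent geometric variables with $\mathbb P(A_j\ge k)=\beta_j^k$ and $\mathbb P(B_j\ge k)=\tilde\beta_j^k$ for $k\ge0$.

**Lemma 1** (NPR, Corollary 1, Proposition 2 and Remark 2). *The variables $Q$ and $S$ have the same law. Given $S=j$, the law of $Q$ is that of $(j-A_j)^++B_j$.*

Let $(X_n)$ be the Markov chain that moves from $j$ to $(j-A_j)^++B_j$. All its transition probabilities are positive, and in stationarity $(X_0,X_1)$ has the law of $(S,Q)$. The chain is taken to be stationary unless a starting point is specified, as in $\mathbb P_j$ and $\mathbb E_j$.

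Put $u_j=\mathbb EA_j$ and $v_j=\mathbb EB_j$. The product of the roots and the value of the quadratic at $z=1$ give
$$
j\tilde\beta_j=\rho\beta_j,\qquad v_j(1+u_j)=\frac\rho a,\qquad u_j-v_j=\frac{j-\rho}a. \tag{1}
$$
For $j>\rho$ we have $1-\beta_j=1/(1+u_j)\le a/(j-\rho)$, so
$$
\mathbb P(A_j<j)\le\frac{aj}{j-\rho},\qquad \frac\rho j\Big(1-\frac a{j-\rho}\Big)\le\tilde\beta_j\le\frac\rho j. \tag{2}
$$

**Lemma 2.** *All moments of $Q$ are finite. Each moment of $Q/\rho$ is bounded when $\rho\ge1$ and $a$ stays in a compact subset of $(0,\infty)$.*

*Proof.* For $j\ge2\rho$ we have $u_j\ge j/(2a)$, so $\mathbb P(A_j\ge j)=(1+1/u_j)^{-j}\ge e^{-2a}$. Every $B_j$ is stochastically smaller than $B_0$, which has mean $\rho/a$. Hence, for $p\ge1$,
$$
\|X_{n+1}\|_p\le(1-e^{-2a})^{1/p}\|X_n\|_p+2\rho+\|B_0\|_p .
$$
Start the chain at $0$, let $n\to\infty$ and apply Fatou's lemma. ∎

### 2.2. Asymptotics for $\nu\to\infty$

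Let $\mathrm{Po}_\rho$ be the Poisson law of mean $\rho$. The following bounds imply the limit $P(x,y)\to e^{\rho(xy-1)}$ of NPR, without assuming an expansion.

**Proposition 1.** *If $\nu>\mu$, then*
$$
\mathbb E(Q-S)^2\le\frac{2\lambda}{\nu-\mu},\qquad \sup_J|\mathbb P(Q\in J)-\mathrm{Po}_\rho(J)|\le(1-e^{-\rho})\frac{\mu}{\nu-\mu}.
$$

*Proof.* By Lemma 2, the generator applied to a function of polynomial growth has stationary mean zero. The function $\sum_{i\le q}f(i)$, with $f$ bounded, gives
$$
\rho\,\mathbb Ef(Q+1)=\mathbb E[Sf(Q);Q>0]. \tag{3}
$$
In particular $\mathbb E[S;Q>0]=\rho$. Since $\mathbb EQ=\mathbb ES$, the function $(q-s)^2$ then gives
$$
a\,\mathbb E(Q-S)^2=2\rho+2\mathbb E[S(S-Q)]-2\mathbb E[S^2;Q=0].
$$
Equality of the marginals also gives $2\mathbb E[S(S-Q)]=\mathbb E(Q-S)^2$. Thus $(a-1)\mathbb E(Q-S)^2\le2\rho$.

Next let $f(0)=0$ and $\rho f(k+1)-kf(k)=\mathbf 1_J(k)-\mathrm{Po}_\rho(J)$. This function is bounded, and $|f(k+1)-f(k)|\le(1-e^{-\rho})/\rho$ (Barbour et al., 1992, Lemma 1.1.1; the case $k=0$ is immediate). Extend $f$ by linear interpolation. Equal marginals give $\mathbb E\int_Q^Sf(t)\,dt=0$, so by (3),
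$$
\mathbb P(Q\in J)-\mathrm{Po}_\rho(J)=\mathbb E[(S-Q)f(Q)]=\mathbb E\int_Q^S\big(f(Q)-f(t)\big)\,dt .
$$
The modulus of this is at most $\frac{1-e^{-\rho}}{2\rho}\mathbb E(Q-S)^2$. ∎

### 2.3. Asymptotics for $\nu\to0$

For $c\ge0$ define
$$
\hat P_c(x,y)=\frac12\,\frac1{1-c\log x}+\frac12\,\frac1{1-c\log y}.
$$
The conjecture of NPR is that $P(x^\nu,y^\nu)\to\hat P_\lambda(x,y)$.

Put $k(\rho)=2$ for $\rho\ge1$. For $\rho<1$, let $k(\rho)$ be the mean time to reach $0$ from $1$ for the chain that moves from $j\ge1$ to $l\ge0$ with probability $(1-\rho/j)(\rho/j)^l$.

**Proposition 2.** *Fix $x,y\in(0,1]$.*

*(i) If the parameters vary in any way such that $\nu/\lambda\to0$ and $\nu/\mu\to0$, then $P(x^{\nu/\lambda},y^{\nu/\lambda})\to\hat P_1(x,y)$.*

*(ii) For fixed $\lambda$ and $\mu$, as $\nu\to0$,*
$$
P(x^\nu,y^\nu)=\hat P_\lambda(x,y)+\frac{k(\rho)}2\,\frac\nu\mu\log\frac\mu\nu\,\Big[\hat P_{(\lambda-\mu)^+}(x,y)-\hat P_\lambda(x,y)+o(1)\Big].
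$$

*Proof.* Assume $a\le1/8$ and $b\le1$. By passing to subsequences, it suffices to prove (i) for bounded $\rho$ and for $\rho\to\infty$.

*Step 1: part (i) for bounded $\rho$.* Here $a=O(b)$. For $j\ge2\rho$, (2) gives
$$
\frac\rho j-a\le\mathbb P_j(X_1\ge1)\le\frac\rho j+2a,\qquad\mathbb P_j(X_1\ge2)\le\frac{\rho^2}{j^2}+2a. \tag{4}
$$
So $\mathbb P_j(X_1=0)\ge1/4$ for these $j$. For $j<2\rho$, the sum of the roots gives $1/\tilde\beta_j\le4$, so $\mathbb P_j(X_1\ge2\rho)\ge4^{-\lceil2\rho\rceil}$. Therefore $\tau_0=\inf\{n\ge1:X_n=0\}$ has a geometric tail bound that is uniform in the starting point and the parameters.

Let $\phi(q,s)=x^{bq}y^{bs}-\hat P_1(x,y)$ and $W_j=\mathbb E_j\sum_{n<\tau_0}\phi(X_{n+1},X_n)$. The $W_j$ are uniformly bounded, and regeneration at $0$ gives
$$
P(x^b,y^b)-\hat P_1(x,y)=W_0/\mathbb E_0\tau_0 .
$$
We have $\mathbb P_0(X_1=j)=b(1+b)^{-j-1}\le b$. By (4), $\mathbb P_0(X_2\ge2)=O(b)$ and
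$$
\mathbb P_0(X_2=1)=\sum_{j\ge1}\frac b{(1+b)^{j+1}}\,\frac\rho j+O(b)=a\log\frac1b+O(b).
$$
In particular $\mathbb E_0\tau_0\to2$.

Since $\mathbb E_0x^{bX_1}=1/(1-\log x)+O(b)$, we have $\mathbb E_0[\phi(X_1,0)+\phi(0,X_1)]=O(b)$. Also $\phi(1,s)-\phi(0,s)=O(b)$ uniformly in $s$. Splitting the cycle after two steps therefore yields
$$
W_0=a\log(1/b)\,W_1+O(b). \tag{5}
$$
This tends to zero, as required.

*Step 2: part (ii).* We claim that $W_1\to k(\rho)\big(\hat P_{(1-1/\rho)^+}-\hat P_1\big)$.

If $\rho\ge1$, then (1) gives $u_1\le v_1$. Hence $u_1\le b^{-1/2}$, $v_1\to\infty$ and $bv_1\to1-1/\rho$. Under $\mathbb P_1$, therefore, $X_1\to\infty$ in probability, and $bX_1$ converges in law to $1-1/\rho$ times a standard exponential variable. By (4), $\mathbb P_1(X_2=0)\to1$. The claim follows from the uniform tail bound on $\tau_0$.

If $\rho<1$, then (2) shows that each row $j\ge1$ of the transition matrix converges in total variation to the row used to define $k(\rho)$. Moreover $\phi\to1-\hat P_1=\hat P_0-\hat P_1$ pointwise. The same tail bound gives the claim.

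Insert the claim in (5), note that $\log(1/b)=\log(1/a)+O(1)$, and replace $(x,y)$ by $(x^\lambda,y^\lambda)$.

*Step 3: part (i) for $\rho\to\infty$.* We first show that the chain does not stay near $\rho$. Let $G(j)=(1+|j-\rho|)^{-1/2}$. If a sub-probability measure on $\mathbb Z$ has point masses at most $1/K$, with $K\ge1$, then it integrates $G$ to at most $CK^{-1/2}$. This follows by splitting the sum at $|j-\rho|=K$.

The point masses of $B_j-A_j$ are at most $1/K_j$, where by (1),
$$
K_j:=1+\max(u_j,v_j)\ge\max\Big(\frac{|j-\rho|}a,\sqrt{\frac\rho a}\Big)\ge\frac{1+|j-\rho|}{2\sqrt a}.
$$
Also $\mathbb P(B_j=l)\le1/(l+1)$, so splitting at $l=\rho/2$ gives $\mathbb EG(B_j)\le C\rho^{-1/2}$. As $X_1$ equals $j-A_j+B_j$ or $B_j$,
$$
\mathbb E_jG(X_1)\le Ca^{1/4}G(j)+C\rho^{-1/2}.
$$
For small $a$ it follows that $\mathbb EG(X_0)\le C\rho^{-1/2}$. Thus $\mathbb P(|X_0-\rho|\le\delta\rho)\le C(\delta+1/\rho)^{1/2}$ for every $\delta\in(0,1/2)$.

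Uniformly over starting points $j\le(1-\delta)\rho$, we have $v_j\ge\delta\rho/a$. So $X_1/\rho\to\infty$ in probability, and (4) gives $\mathbb P_j(X_2=0)\to1$. Uniformly over $j\ge(1+\delta)\rho$, (2) gives $\mathbb P_j(X_1\le\rho/2)\to1$, and hence $\mathbb P_j(X_3=0)\to1$. Letting $\delta\to0$, we get $\mathbb P(QS=0)=\mathbb P(X_2X_3=0)\to1$.

Since $\mathbb P(Q=S=0)\le b$, both $\mathbb P(Q=0)$ and $\mathbb P(S=0)$ tend to $1/2$. Given $S=0$, the variable $bQ$ is asymptotically standard exponential. Hence
$$
\mathbb Ex^{bS}=\mathbb Ex^{bQ}\to\frac12+\frac1{2(1-\log x)}.
$$
Finally, $x^{bQ}y^{bS}=x^{bQ}+y^{bS}-1$ on the event $QS=0$. ∎

## 3. Poisson controller under heavy load

From now on $\rho\to\infty$ and $a\to a_0\in(0,\infty)$. Limit variables are formed with $a_0$ in place of $a$, and constants do not depend on $\rho$.

Let $T_1,T_2,\ldots$ be independent exponential variables of rate $a$, and let $\mathcal N$ be an independent standard normal variable. Put
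$$
M_n=1-T_n,\qquad\Pi_n=M_1\cdots M_n,\qquad V_n=\sum_{k=1}^n2T_k\Pi_{k-1}^2,
$$
with $\Pi_0=1$, $T=T_1$ and $M=M_1$. Apart from noise and the boundary at zero, one control interval takes the queue from $j$ to $j+(\rho-j)T$. It therefore multiplies the deviation from $\rho$ by $M$.

For $s>-1$ we have $m(s):=\mathbb E|M|^s=m_+(s)+m_-(s)$, where
$$
m_+(s)=\mathbb E[M^s;M>0]=ae^{-a}\int_0^1t^se^{at}\,dt,\qquad m_-(s)=\mathbb E[|M|^s;M<0]=e^{-a}a^{-s}\Gamma(s+1).
$$
Differentiating at $s=0$ gives, with $\gamma$ denoting Euler's constant,
$$
\mathbb E\log|M|=-e^{-a}\,\mathrm{Ei}(a),\qquad\mathrm{Ei}(a)=\gamma+\log a+\sum_{n\ge1}\frac{a^n}{n\,n!}. \tag{6}
$$
Let $a_*=0.3725\ldots$ be the unique positive zero of $\mathrm{Ei}$, and let $\sigma^2=\mathbb E\log^2|M|$ evaluated at $a_*$. The function $m$ is strictly convex and $m(s)\to\infty$ as $s\to\infty$. So for $a>a_*$ there is a unique $\kappa>0$ with $m(\kappa)=1$, and $m<1$ on $(0,\kappa)$. For $a=a_*$ we set $\kappa=0$.

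We use the scalings
$$
\varepsilon=\rho^{-1/2},\qquad Y_n=\frac{X_n}\rho-1,\qquad Z_n=\frac{Y_n}\varepsilon,\qquad\hat Y=\max(-1,MY_0),\qquad\hat Z=\frac{\hat Y}\varepsilon .
$$

**Lemma 3.** *(i) For $\rho\ge1$, one step of the chain can be constructed so that*
$$
|Y_1-\hat Y|\le\varepsilon\Xi,\qquad|A_{X_0}/\rho-Y_0^+T|\le\varepsilon\Xi. \tag{7}
$$
*Here $(T,\Xi)$ is independent of $X_0$, $\Xi\ge1$, and each moment of $\Xi$ is bounded.*

*(ii) Start the chain at $Z_0=z_\rho$ and fix $n$. If $z_\rho\to z\in\mathbb R$, then $Z_n\Rightarrow\Pi_nz+\sqrt{V_n}\,\mathcal N$. If $|z_\rho|\to\infty$, then $|Z_n|\to\infty$ in probability.*

*Proof.* Let $\xi,\xi'$ be independent standard exponential variables, and put $T=\xi/a$. A geometric variable of mean $u$ can be written as $\lfloor\xi/\log(1+1/u)\rfloor$, which lies between $u\xi-1$ and $(u+1)\xi$. Given $X_0=j$, use $\xi$ for whichever of $A_j,B_j$ has the larger mean, and $\xi'$ for the other. By (1), the smaller mean is at most $\sqrt{\rho/a}$ and the means differ by $|j-\rho|/a$. Thus
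$$
|A_j-(j-\rho)^+T|+|B_j-(\rho-j)^+T|\le\sqrt\rho\,\Xi,\qquad\Xi=(1+a^{-1/2})(1+\xi+\xi').
$$
Since $(j-(j-\rho)^+T)^++(\rho-j)^+T=\rho(1+\hat Y)$, this proves (i).

If $z_\rho\to z$, then $u_j=O(\sqrt\rho)$, so $\mathbb P(A_j>j)\to0$. By (1),
$$
\mathbb Ee^{it\varepsilon(B_j-A_j)}=\frac a{a+\rho(1-e^{it\varepsilon})+j(1-e^{-it\varepsilon})}\to\frac a{a+itz+t^2}.
$$
Hence $Z_1\Rightarrow Mz+\sqrt{2T}\,\mathcal N$. Iterating, and reversing the order of $T_1,\ldots,T_n$, gives the first part of (ii). The second part follows by iterating $|Z_1|\ge\min(|MZ_0|,1/\varepsilon)-\Xi$. ∎

### 3.1. The fluid recursion

We call the Markov chain $y\mapsto\max(-1,My)$ on $[-1,\infty)$ the *fluid recursion*. The point $0$ is absorbing and cannot be reached from any other point.

Let $0=n_0<n_1<\cdots$ be the indices at which $\Pi_n>0$, and put $R_k=\log\Pi_{n_k}$. Then $(R_k)$ is a random walk whose steps have a density. We have $\mathbb En_1=2$. Wald's identity, and summation over the value of $n_1$, give
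$$
\mathbb ER_1=2\,\mathbb E\log|M|,\qquad\mathbb Ee^{sR_1}=m_+(s)+\frac{m_-(s)^2}{1-m_+(s)}\quad(s\ge0). \tag{8}
$$

**Proposition 3.** *If $a\ge a_*$, the only stationary law of the fluid recursion is $\delta_0$. If $a<a_*$, there is exactly one stationary law $\pi_a$ with no atom at $0$. For $Y\sim\pi_a$ and $s\ge0$,*
$$
\mathbb E[Y^s;Y>0]=\frac{\Gamma(s+1)}{2a^s}\,\Phi(s),\qquad\mathbb E[|Y|^s;Y<0]=\frac12\Big(e^a-a\int_0^1t^se^{at}\,dt\Big)\Phi(s), \tag{9}
$$
*where*
$$
\Phi(s)=\exp\Big(-2\sum_{n\ge1}\frac1n\,\mathbb E[1-\Pi_n^s;\,0<\Pi_n<1]\Big).
$$

*Proof.* Away from $0$, the sign changes at each step with probability $e^{-a}$. A stationary law on the non-zero states therefore gives mass $1/2$ to $[-1,0)$. Its normalised restriction to $[-1,0)$ is stationary for the chain observed on that set. For this observed chain, $\ell=-\log|y|$ follows Lindley's recursion
$$
\ell_k=\big(\ell_{k-1}-(R_k-R_{k-1})\big)^+ .
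$$
This recursion has a stationary law if and only if $\mathbb ER_1>0$, that is, $a<a_*$. In that case it reaches $0$ from every state and has a finite mean return time to $0$ (see Asmussen, 2003). By Wald's identity the fluid recursion has the same properties at $-1$, on the non-zero states. So $\pi_a$ exists and is unique.

Spitzer's identity for the stationary Lindley law states that
$$
-\log\mathbb E\big[|Y|^s\mid Y<0\big]=\sum_{k\ge1}\frac1k\,\mathbb E[1-e^{sR_k};R_k<0].
$$
Let $I_n$ be the number of positive terms among $\Pi_1,\ldots,\Pi_n$. Splitting according to the value of $n_k$, we can write the right side as
$$
\sum_{n\ge1}\mathbb E\Big[\frac{1-\Pi_n^s}{I_n};\,0<\Pi_n<1\Big]. \tag{10}
$$

A cyclic shift of $(M_1,\ldots,M_n)$ preserves both its law and $\Pi_n$. If $\Pi_n>0$, the partial products after a shift by $i$ have the signs of $\Pi_l/\Pi_i$, $1\le l\le n$. So $I_n$ of the $n$ shifts have $I_n$ positive partial products, and each of the others has $n-I_n$. The average of $1/I_n$ over the shifts is therefore $(2-\mathbf 1\{I_n=n\})/n$.

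The event $I_n=n$ means that all of $M_1,\ldots,M_n$ lie in $(0,1)$. Hence (10) equals
$$
-\log\Phi(s)-\sum_{n\ge1}\frac{m_+(0)^n-m_+(s)^n}n=-\log\big[\Phi(s)\,e^a(1-m_+(s))\big].
$$
This proves the second formula in (9). Decomposing according to the last visit to $[-1,0)$ gives
$$
\mathbb E[Y^s;Y>0]=\mathbb E[|Y|^s;Y<0]\;m_-(s)\sum_{i\ge0}m_+(s)^i,
$$
which proves the first. ∎

### 3.2. Asymptotics on the fluid scale

The law $\delta_0$ is stationary for every $a$, so we must decide which stationary law the queue selects. For this we use
$$
\Delta=\log(1+|Z_1|)-\log(1+|Z_0|).
$$
We write $\log^+t=\log\max(t,1)$ for all real $t$.

**Lemma 4.** *If $a_0\le a_*$, then $|Z_0|\to\infty$ in probability. Moreover, each moment of $\Delta$ is bounded, and*
$$
\mathbb E\Big[\big|\Delta-\log|M|+\log^+(-MY_0)\big|\;\Big|\;Y_0\Big]\le C(1+|Z_0|)^{-1/4}+C\varepsilon^{1/4}. \tag{11}
$$

*Proof.* Fix $K$ and $n$. Every sequence of starting points has a subsequence to which Lemma 3(ii) applies. Bounding the normal density gives
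$$
\limsup\mathbb P(|Z_0|\le K)\le\limsup\,\sup_j\mathbb P_j(|Z_n|\le K)\le\mathbb E\min\big(1,K/\sqrt{V_n}\big).
$$
By (6), the walk $\log|\Pi_k|$ has non-negative drift. So $|\Pi_{k-1}|\ge1$ for infinitely many $k$, and the corresponding $T_k$ are independent exponential variables. Thus $V_n\to\infty$ almost surely, which proves the first assertion.

For $Y_0\ne0$ we have
$$
\log|\hat Y|-\log|Y_0|=\log|M|-\log^+(-MY_0). \tag{12}
$$
With (7), this gives
$$
|\Delta|\le\log(1+\Xi)+\big|\log|M|\big|+\log^+(-MY_0),
$$
a bound that also holds when $Y_0=0$. By Lemma 2 the moments of $\Delta$ are bounded. The same bound proves (11) for $|Z_0|\le1$.

For $|Z_0|>1$, put $p=1+|Z_1|$ and $q=|\hat Z|$. By (12), the expression inside the modulus in (11) is $\log(p/q)-\log(1+1/|Z_0|)$. We have $|p-q|\le2\Xi$ and $\min(p,q)\ge q/(3\Xi)$. Hence
$$
|\log(p/q)|\le\log(1+6\Xi^2/q)\le C\,\Xi^{1/2}\big(|MZ_0|^{-1/4}+\varepsilon^{1/4}\big).
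$$
Since $m(-1/2)$ is bounded, the Cauchy–Schwarz inequality completes the proof. ∎

**Proposition 4.** *Let $\rho\to\infty$ and $a\to a_0\in(0,\infty)$. Then, in law and with all moments,*
$$
\Big(\frac S\rho-1,\ \frac Q\rho-1\Big)\to\big(Y,\ \max(-1,MY)\big).
$$
*Here $Y$ is independent of $M$. It has law $\pi_{a_0}$ if $a_0<a_*$, and $Y=0$ if $a_0\ge a_*$.*

*Proof.* Lemma 2 gives tightness and uniform integrability. By (7), every subsequential limit has the displayed form. Its marginals are equal, so the law of $Y$ is stationary for the fluid recursion. Proposition 3 then settles the case $a_0\ge a_*$.

For $a_0<a_*$, the law of $Y$ is $(1-p)\delta_0+p\,\pi_{a_0}$ for some $p\in[0,1]$. Since $\mathbb E\Delta=0$, Lemma 4 gives in the limit
$$
\mathbb E\log|M|=p\int\mathbb E\log^+(-My)\,\pi_{a_0}(dy).
$$
Now take $Y_0\sim\pi_{a_0}$ in (12). The left side is an integrable difference of identically distributed variables. It has mean zero, as one sees by truncating both variables and using dominated convergence. So the integral above equals $\mathbb E\log|M|$. This number is positive, and therefore $p=1$. ∎

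**Remark 1.** We have $\Phi(s)=\mathbb E\Theta^s$, where $\Theta$ is the product of the points of a Poisson process on $(0,1)$ with intensity $2\sum_nn^{-1}\mathbb P(\Pi_n\in dt)$. So for fixed $a<a_*$, the limit of $\nu Q/\lambda$ lies in $[0,a)$ with probability $1/2$. Otherwise it is distributed as $a+\xi\Theta$, with $\xi$ an independent standard exponential variable. The two equal weights in the conjecture thus persist for every $a<a_*$.

### 3.3. Asymptotics of the fluctuations

For $a>a_*$, the products $\Pi_n$ decay exponentially almost surely, so $V=\lim_nV_n$ is finite.

**Proposition 5.** *Let $\rho\to\infty$.*

*(i) For fixed $a>a_*$, we have $(Q-\rho)/\sqrt\rho\Rightarrow\sqrt V\,\mathcal N$, and the absolute moments of order $p\in(0,\kappa)$ stay bounded. Moreover, $z^\kappa\,\mathbb P(|\sqrt V\mathcal N|>z)$ has a positive finite limit as $z\to\infty$.*

*(ii) If $(a-a_*)\log\rho\to t\in\mathbb R$, then $\log(1+|Q-\rho|)/\log\rho$ converges in law. The limit is supported on $[\frac12,1]$, with density proportional to $\exp\big(-2tx/(a_*\sigma^2)\big)$.*

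*Proof.* (i) By (7), $|Z_1|\le|M||Z_0|+\Xi$. For $0<p<\kappa$ we have $m(p)<1$, and $\mathbb E|Z_1|^p=\mathbb E|Z_0|^p<\infty$. Minkowski's inequality, or subadditivity if $p<1$, gives $\mathbb E|Z_0|^p\le C$.

By Lemma 3(ii), any subsequential limit $Z$ satisfies $Z\overset d=\Pi_nZ+\sqrt{V_n}\,\mathcal N$, with $Z$ independent of the other variables on the right. Letting $n\to\infty$ identifies $Z$.

For the tail we use Theorem 4.1 of Goldie (1991). It concerns $Z\overset d=MZ+W$ with $Z$ independent of $(M,W)$. Suppose that $\mathbb E|M|^\kappa=1$, that $\mathbb E|M|^\kappa\log^+|M|$ and $\mathbb E|W|^\kappa$ are finite, that $\log|M|$ is non-lattice, and that no constant solves the equation. Then $z^\kappa\mathbb P(|Z|>z)$ has a positive finite limit. All these conditions hold for $W=\sqrt{2T}\,\mathcal N$.

(ii) Put $L=\log(1/\varepsilon)$ and
$$
U_n=\frac{\log(1+|Z_n|)}L=1+\frac{\log(\varepsilon+|Y_n|)}L .
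$$
By Lemma 4, $|Z_0|\to\infty$ in probability. By Proposition 4, $Y_0\to0$ in every $L^p$. So $U_0$ is tight, and each subsequential limit $U$ lies in $[0,1]$.

Let $f$ be smooth and compactly supported, with $f'(0)=f'(1)=0$. Stationarity and Taylor's formula give
$$
0=L\,\mathbb E[f'(U_0)\Delta]+\tfrac12\mathbb E[f''(U_0)\Delta^2]+O(1/L). \tag{13}
$$
The boundary conditions imply
$$
L|f'(U_0)|\le C\min\big\{L,\ \log(1+|Z_0|),\ |\log(\varepsilon+|Y_0|)|\big\}.
$$
Also $\mathbb E[\log^+(-MY_0)\mid Y_0]\le C|Y_0|$. By (11), replacing $\Delta$ with $\log|M|$ in the first term of (13) causes an error of at most
$$
C\,\mathbb E\frac{\log(1+|Z_0|)}{(1+|Z_0|)^{1/4}}+CL\varepsilon^{1/4}+C\,\mathbb E\big|Y_0\log(\varepsilon+|Y_0|)\big|\to0 .
$$
The same replacement is valid in the second term, because $\Delta-\log|M|$ tends to zero in $L^1$ and has bounded moments.

By (6), $L\,\mathbb E\log|M|\to-t/(2a_*)$. Since $M$ is independent of $U_0$, we obtain
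$$
\mathbb E[f''(U)-\theta f'(U)]=0,\qquad\theta=\frac t{a_*\sigma^2}.
$$
Given a smooth $\psi$ with $\int_0^1\psi(r)e^{-\theta r}dr=0$, choose $f$ so that $f'(u)=e^{\theta u}\int_0^u\psi(r)e^{-\theta r}dr$ on $[0,1]$. This gives $\mathbb E\psi(U)=0$. So $U$ has density proportional to $e^{-\theta u}$. Finally, $\log(1+|X_0-\rho|)/\log\rho-(1+U_0)/2\to0$ in probability. ∎

### 3.4. Asymptotics of the mean queue length

For $a\ge a_*$, the excess $\mathbb EQ-\rho$ comes from rare excursions that empty the queue, and the limit laws above do not determine it. We construct a test function that measures these excursions. Define
$$
g(y)=\mathbb E(-1-My)^+,\qquad\tau=\inf\{n\ge0:y\Pi_n\le-1\},\qquad\omega(y)=\mathbb E\big[|y\Pi_\tau|;\tau<\infty\big].
$$

**Lemma 5.** *Fix $a\ge a_*$. Then $\omega(y)\le C|y|^\kappa(1+|y|)$, and*
$$
c_a=\lim_{y\to0}\omega(y)/|y|^\kappa
$$
*exists in $(0,\infty)$. There is a primitive $H$ of $\omega(y)/y$ on $\mathbb R\setminus\{0\}$ such that*
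$$
H(y)-\mathbb EH(\max(-1,My))=g(y)\qquad(y\ge-1,\ y\ne0). \tag{14}
$$
*If $\kappa>0$, then $H(y)\to0$ as $y\to0$. If $\kappa=0$, then for all $t\ne0$,*
$$
\lim_{y\to0}\big(H(ty)-H(y)\big)=c_a\log|t|,\qquad|H(ty)-H(y)|\le C\big(1+|\log|t||+(1+|t|)|y|\big). \tag{15}
$$

*Proof.* By (8), $\mathbb Ee^{\kappa R_1}=1$. Let $\tilde{\mathbb E}$ refer to the walk whose step law is tilted by $e^{\kappa R_1}$. Its steps have a density, a finite non-negative mean, and finite exponential moments of all positive orders. Its ascending ladder height is therefore proper and non-lattice, with all exponential moments finite.

Let $\chi_x$ be the overshoot of the walk over the level $x>0$. Changing measure at the first passage time gives
$$
\omega(-e^{-x})=e^{-\kappa x}\,\tilde{\mathbb E}e^{(1-\kappa)\chi_x}.
$$
By the key renewal theorem for the ladder heights, the last expectation is bounded in $x$ and has a positive finite limit $c_a$. For $y\le-1$ we have $\omega(y)=|y|$. This proves both assertions about $\omega$ for negative $y$.

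For $y>0$, let $\Lambda$ be the value of $|\Pi_n|$ at the first $n$ with $M_n<0$. Then $\omega(y)=\mathbb E\omega(-\Lambda y)$. The moments $\mathbb E\Lambda^s=m_-(s)/(1-m_+(s))$ are finite for $s\ge0$, and $\mathbb E\Lambda^\kappa=1$. Dominated convergence extends both assertions to positive $y$, with the same $c_a$.

Conditioning on the first step gives $\omega(y)=\mathbb E\omega(My)$ for $y>-1$. By Fubini's theorem, for any primitive $H$ the function $d(y)=\mathbb EH(My)-H(y)$ is constant on $[-1,0)$ and on $(0,\infty)$. Since $H'=-1$ on $(-\infty,-1)$, we have
$$
H(y)=H(\max(-1,y))+(-1-y)^+ . \tag{16}
$$
So (14) holds once $d=0$.

If $\kappa>0$, take $H(y)=\int_0^y\omega(t)\,dt/t$. Letting $y\to0$ shows that $d=0$.

If $\kappa=0$, then (15) holds for $t>0$ by integration. Write
$$
d(y)=\mathbb E\big[H(My)-H(y\operatorname{sgn}M)\big]+e^{-a}\big(H(-y)-H(y)\big).
$$
As $y\to0$, the first term tends to $c_a\mathbb E\log|M|=0$. Hence $H(-y)-H(y)$ converges as $y\downarrow0$. Add a constant to $H$ on one half-line to make this limit zero. Then $d=0$ on both half-lines. Also $|H(-y)-H(y)|\le C(1+|y|)$, and (15) follows for $t<0$. ∎

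**Proposition 6.** *Fix $a>0$. As $\rho\to\infty$,*
$$
\mathbb EQ-\rho\sim\begin{cases}\dfrac{2-e^a}{2a}\,\Phi(1)\,\rho,&a<a_*,\\[2mm] a_*c_{a_*}\sigma^2\,\dfrac\rho{\log\rho},&a=a_*,\\[2mm] \dfrac{ac_a}\kappa\,\mathbb E|\mathcal N|^\kappa\;\mathbb E\big[V^{\kappa/2}-(V-2T_1)^{\kappa/2}\big]\,\rho^{1-\kappa/2},&a>a_*.\end{cases}
$$
*All three constants are positive and finite.*

*Proof.* The first case follows from Proposition 4 and (9) with $s=1$. The constant is positive because $a_*<\log2$.

For the other cases, write $X_1-X_0=B_{X_0}-A_{X_0}+(A_{X_0}-X_0)^+$. Taking means and using (1) gives
$$
\mathbb EQ-\rho=a\,\mathbb E(A_{X_0}-X_0)^+ .
$$
By (7), $(A_{X_0}-X_0)^+/\rho$ differs by at most $\varepsilon\Xi$ from $(Y_0^+T-1-Y_0)^+=(-1-MY_0)^+$. Both quantities vanish unless $(1+T)|Y_0|+\varepsilon\Xi\ge1$. So for every $p\ge0$,
$$
\frac{\mathbb EQ-\rho}{a\rho}=\mathbb Eg(Y_0)+O\big(\varepsilon^{1+p}(1+\mathbb E|Z_0|^p)\big). \tag{17}
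$$

*The case $a>a_*$.* Choose $p$ with $(\kappa-1)^+<p<\kappa$. By Proposition 5(i), the error in (17) is $o(\varepsilon^\kappa)$.

Set $H(0)=0$ and $H_\varepsilon(z)=\varepsilon^{-\kappa}H(\varepsilon z)$. Stationarity and (14) give
$$
\varepsilon^{-\kappa}\,\mathbb Eg(Y_0)=\mathbb E\Psi_\rho(Z_0),\qquad\Psi_\rho(z)=\mathbb E\big[H_\varepsilon(Z_1)-H_\varepsilon(\hat Z)\mid Z_0=z\big].
$$
By Lemma 5, $H_\varepsilon(z)\to c_a|z|^\kappa/\kappa$ locally uniformly, and $|H_\varepsilon'(z)|\le C|z|^{\kappa-1}(1+\varepsilon|z|)$. With $r=\min(1,\kappa)$, the derivative bound implies
$$
|H_\varepsilon(z)-H_\varepsilon(z')|\le C|z-z'|^r(|z|+|z'|)^{\kappa-r}(1+\varepsilon|z|+\varepsilon|z'|).
$$
By (7), therefore, $|\Psi_\rho(Z_0)|\le C(1+|Z_0|)^{\kappa-r}(1+|Y_0|)$. This is uniformly integrable, by Proposition 5(i), Lemma 2 and Hölder's inequality.

Whenever $z_\rho\to z$, Lemma 3 gives
$$
\Psi_\rho(z_\rho)\to\Psi(z):=\frac{c_a}\kappa\Big(\mathbb E\big|Mz+\sqrt{2T}\,\mathcal N\big|^\kappa-\mathbb E|Mz|^\kappa\Big).
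$$
Hence $\mathbb E\Psi_\rho(Z_0)\to\mathbb E\Psi(\sqrt V\mathcal N)$, and this limit is finite. Conditioning on the variance of the Gaussian mixture shows that it equals
$$
\frac{c_a}\kappa\,\mathbb E|\mathcal N|^\kappa\;\mathbb E\big[(M^2V'+2T)^{\kappa/2}-(M^2V')^{\kappa/2}\big]>0,
$$
where $V'$ is a copy of $V$ independent of $T$. We can take $V=2T_1+M_1^2V'$, which gives the stated constant.

*The case $a=a_*$.* With $p=0$, the error in (17) is $O(\varepsilon)$. Write $c=c_{a_*}$ and $L=\log(1/\varepsilon)$. Choose a smooth $f$ with $f'=0$ on $(-\infty,-c/2]$ and $f'=1$ on $[-c/4,\infty)$, and put $F(y)=Lf(H(y)/L)$.

On each half-line $H$ increases with $|y|$, and $H(y)\sim c\log|y|$ as $y\to0$. For large $\rho$, then, $F$ is constant on $0<|y|\le\varepsilon^{2/3}$. It extends to a function on $\mathbb R$ with Lipschitz constant $C\varepsilon^{-2/3}$. By stationarity and (7),
$$
\mathbb E[F(\hat Y)-F(Y_0)]=\mathbb E[F(\hat Y)-F(Y_1)]=O(\varepsilon^{1/3}). \tag{18}
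$$

The event $Y_0=0$ contributes nothing to the left side of (18) or to $\mathbb Eg(Y_0)$, and its probability tends to zero by Lemma 4. We omit it from the expectations below.

Put $D=H(\hat Y)-H(Y_0)$. By (14), $\mathbb E[D\mid Y_0]=-g(Y_0)$. By (15), (16) and Proposition 4, the moments of $D$ are bounded and $D-c\log|M|\to0$ in $L^2$. Taylor's formula in (18) now gives
$$
L\,\mathbb E\big[f'(H(Y_0)/L)\,g(Y_0)\big]=\tfrac12c^2\sigma^2\,\mathbb Ef''(H(Y_0)/L)+o(1).
$$
On the left, $f'(H(y)/L)=1$ for $|y|\ge\varepsilon^{1/5}$ when $\rho$ is large, and $g(y)\le C|y|$. So the left side is $L\,\mathbb Eg(Y_0)+o(1)$. On the right, Proposition 5(ii) shows that $H(Y_0)/L$ is asymptotically uniform on $[-c,0]$. So the expectation there tends to $c^{-1}\int_{-c}^0f''=1/c$.

Thus $L\,\mathbb Eg(Y_0)\to c\sigma^2/2$. Since $L=\frac12\log\rho$, the result follows from (17). ∎

**Corollary 1.** *Fix $\mu$ and $\nu$, and let $\lambda\to\infty$. Then $\mathbb EQ-\rho$ is*

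- *$o(\rho)$ if and only if $\nu\ge a_*\mu$;*
- *$O(\sqrt\rho)$ if and only if $\nu\ge\mu\log2$;*
- *bounded if and only if $\nu\ge\mu$.*

*Proof.* We have $m(1)=1-(1-2e^{-a})/a$ and $m(2)=1-2/a+2/a^2$. So $\kappa\ge1$ exactly when $a\ge\log2$, and $\kappa\ge2$ exactly when $a\ge1$. Apply Proposition 6. ∎

## 4. Discussion

With continuous monitoring, the mean queue length and the mean speed both equal $\rho$. Since $\mathbb ES=\mathbb EQ$, Proposition 6 gives the price of intermittent monitoring for both quantities. The required monitoring rate does not grow with the arrival rate. Any fixed $\nu>\mu$ makes the price vanish as the load grows, whereas a fixed $\nu<a_*\mu$ costs a positive fraction of the load.

Two limitations remain. We have not found a closed form for $P(x,y)$ at fixed parameter values. Also, the solution of the fluid recursion uses the fact that the speed is linear in the observed queue length and has no upper bound, so other speed profiles would need a different argument.
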